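\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cL}{{\mathcal L}}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Far-sighted bus operators: racing under vanishing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the directed Salop game of Herrera and L\'opez when bus drivers maximize discounted future fares. Displacements carry Gaussian noise of variance $\sigma^2$, on a circuit of length one. For two drivers whose horizon is at least of order $\sigma^{-2}$, and provided that the noise is small or the speed range is narrow, we find the equilibrium and prove that it is essentially unique. It has three zones: racing, chasing and hanging back. Without noise, well separated drivers hang back forever. With vanishing noise and such horizons, they race for an explicit positive fraction of the time, which approaches $1-1/\sqrt3$ for very long horizons and narrow speed ranges. At any fixed positive noise level, as the discount factor tends to one, the headway density at zero in every stationary equilibrium tends to that of independent buses. A similar identity holds for two companies with arbitrary fleets. In contrast, three or more patient operators can sustain an even timetable when the noise is small and the escape distance is below the mean headway.
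\end{abstract}

\maketitle

\section{Introduction}

This paper is about bus drivers who are paid per passenger and who plan ahead. Its setting is the game of Herrera and L\'opez \cite{HL}, a one-way version of the location models of Hotelling \cite{Hot} and Salop \cite{Salop} designed for the concession routes of Mexico City. Two buses share a circuit. At each stage the drivers choose their speeds, and each earns in proportion to the empty road in front of her. The game accounts for three of the practices catalogued by Foster and Golay \cite{Foster}, which take the following form in it.
\begin{enumerate}
\item \textit{Racing}. Both buses go at top speed.
\item \textit{Chasing}. The rear bus randomizes its speed, and the front bus guards against its approach.
\item \textit{Hanging back}. Both buses go as slowly as they can.
\end{enumerate}

The long run is studied in \cite{HL} by repeating the one-stage solution, so the drivers there are myopic. From almost every starting position, the buses soon separate by more than one stage can make up, and from then on they hang back. The authors also propose a small random noise in the displacements, and observe that it should revive the other practices from time to time.

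A position on the circuit lasts for many stages, however, and a driver who overtakes collects the reward for a long time. We therefore ask: \emph{how much of the time do drivers race when they take their future fares into account?}

Foresight alone changes nothing, since without noise well separated drivers still hang back forever. Foresight together with noise changes the answer, however small the noise is. We solve the discounted game when the drivers' horizon is at least comparable to the time that the noise needs to reshuffle the buses, assuming that the noise is small or the speed range is narrow. Let $d<1/2$ be the fraction of the circuit that one bus can gain on the other in a stage. If the noise vanishes and the horizon is much longer than the reshuffling time, the fraction of stages spent racing tends to
\begin{equation}\label{eq:R}
R(d)=\frac{2(1-2d)}{3+\sqrt{3(1+2d)/(1-2d)}}.
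\end{equation}
This equals $1/6$ at $d=1/4$, and it rises to $1-1/\sqrt3\approx42\%$ as $d\to0$.

Formula \eqref{eq:R} comes from an identity that holds at every positive noise level and in every stationary equilibrium. In the limit of patient drivers, the two buses are side by side exactly as often as if they were placed independently at random. A version of the identity holds for two companies with any number of buses. The number of owners matters: with small noise, $n\ge3$ patient operators can enforce an even timetable among themselves whenever $d<1/n$.

Apart from \cite{HL}, the closest work that we know is by Oldale \cite{Oldale}, who obtains leapfrogging and clustering from a model of costly timetable revision. Incremental relocation by boundedly rational firms on the undirected circle is studied in \cite{VLK}. With data from Santiago, Johnson, Reiley and Mu\~noz \cite{JRM} find that per-passenger pay reduces bunching. Krb\'alek and \v Seba \cite{KS} find that headways in Cuernavaca follow a random matrix law, whose density vanishes at zero. This repulsion is reproduced in \cite{BBDS} by conditioning the buses not to meet, in \cite{War} by simulating drivers with logarithmic utility, and in \cite{CCP} as the equilibrium of a differential game with inverse square costs. Each of these models has a prohibition or a singularity at contact built in. Our identity shows that fares alone do not produce such repulsion in the stationary equilibria of a patient duopoly. We have not found an earlier analysis of the game of \cite{HL} with far-sighted drivers.

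We borrow several tools. The recursive formulation is Shapley's \cite{Shapley,MP}. A pure action facing a two-point mixture is the familiar solution of a convex game \cite{BKS}. The identity at contact rests on an envelope argument for saddle points, in the spirit of \cite{MS}. The timetable equilibrium uses the punishment and reward scheme of Fudenberg and Maskin \cite{FM}, which Dutta \cite{Dutta} carried over to finite stochastic games. Our contribution there is the maneuver by which two buses punish a third.

Section \ref{sec:model} sets up the game. Section \ref{sec:results} gives the equilibrium, followed by its long-run behavior in Subsection \ref{sub:long} and by the results for more buses in Subsection \ref{sub:ext}. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the proofs of the theorems.

\section{The model}\label{sec:model}

\subsection{The stage game}
The route is the one-way circuit $\TT=\mathbb R/\mathbb Z$, so its length is our unit of distance. In each stage, players $\xx$ and $\yy$ simultaneously pick speeds $v_\xx,v_\yy\in[v_{min},v_{max}]$ and hold them for $T$ units of time. The \textit{escape distance} is
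\[
d:=T(v_{max}-v_{min}).
\]
We assume throughout that $0<d<1/2$, as is the case in \cite{HL}. We describe the actions by the extra displacements $a=T(v_\xx-v_{min})$ and $b=T(v_\yy-v_{min})$, which lie in $[0,d]$.

As in \cite[Section 3.4]{HL}, each bus also receives an independent centered normal displacement of variance $\sigma^2$. The \textit{gap} $g\in\TT$ is the directed distance from $\xx$ to $\yy$. It evolves by
\[
g_{t+1}=g_t+b_t-a_t+sZ_{t+1}\pmod 1,\qquad s:=\sqrt2\,\sigma,
\]
where the $Z_t$ are independent standard normal variables. We write $|g|\in[0,1/2]$ for the distance from $g$ to $0$ in $\TT$. The bus with the shorter road ahead is the \textit{follower}, and the other is the \textit{leader}.

A driver earns in proportion to the road ahead of her at the end of the stage, less a fixed cost, and ties are split equally. After an affine change of units, $\xx$ receives $u(g_{t+1})$ and $\yy$ receives $-u(g_{t+1})$, where
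\[
u(g):=g-\tfrac12\quad\text{for }0<g<1,\qquad u(0):=0.
\]

\subsection{Far-sighted drivers}
Let $\beta\in(0,1)$ be the discount factor. Player $\xx$ maximizes
\[
\E\sum_{t\ge0}\beta^t\,u(g_{t+1}),
\]
and $\yy$ minimizes it. Strategies may be randomized, and may depend on all past positions and speeds. We call $1/(1-\beta)$ the \textit{horizon}.

Suppose that $\sigma>0$. Let $k$ be the density of $sZ_1$ modulo one, and let $K\phi=k*\phi$. We use the following theorem \cite{Shapley,MP}. A discounted zero-sum game with compact metric state and action spaces, continuous expected stage payoff and weakly continuous transitions has a value $V$, which is the only continuous solution of Shapley's equation. Borel selections of optimal mixed actions in that equation exist, and they are optimal strategies. In our case the equation is
\begin{equation}\label{eq:shapley}
V(g)=\val_{a,b\in[0,d]}W(g+b-a),\qquad W:=K(u+\beta V),
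\end{equation}
where $\val$ is the value in mixed actions, with $a$ maximizing. We call the game on the right the \textit{auxiliary game} at $g$.

Conversely, every Nash equilibrium almost surely uses optimal mixed actions of the auxiliary game at each stage. Indeed, its continuation payoff is almost surely $V(g_t)$, because either player can switch to an optimal strategy at any time. A mixed action that is not optimal would let the opponent do better, by replying to it and then playing optimally.

A \textit{stationary equilibrium} is a pair of Borel maps from the current state to mixed actions that is a Nash equilibrium from every initial state. Under such a pair the gap is a Markov chain with transition density at least $\min k>0$. It therefore has a unique stationary law, which gives the long-run frequencies almost surely. This law has a smooth density, denoted by $\rho$.

\section{Results}\label{sec:results}

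\subsection{The game without noise}
We first check that the long-run prediction of \cite{HL} does not depend on myopia.

\begin{prop}\label{prop:det}
Let $\sigma=0$ and $|g_0|>d$. For every $\beta$ a Nash equilibrium exists, and in every Nash equilibrium both drivers use $v_{min}$ forever.
\end{prop}

\begin{proof}
Let $\yy$ copy her rival with a delay of one stage, so that $b_0=0$ and $b_t=a_{t-1}$. Then $g_{t+1}=g_0-a_t$ and $u(g_{t+1})=u(g_0)-a_t$. In the same way, $\xx$ obtains $u(g_0)+b_t$ at each stage by copying. Hence the value is $u(g_0)/(1-\beta)$, and copying is optimal for both. An optimal strategy has to secure this value against copying, so it plays $0$ for as long as both drivers have played only $0$.
\end{proof}

\subsection{The game with noise}
From now on $\sigma>0$. Let $S_t=S_0+s(Z_1+\dots+Z_t)$ be the random walk on $\TT$ that the gap performs when the speeds are equal. We write $\PP_z$ and $\E_z$ when $S_0=z$. For $0<r<\frac12-d$, put
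\[
J:=\{g:\ r\le|g|\le r+d\},\qquad \tau:=\min\{t\ge1:\ S_t\in J\},
\]
and consider the following equation for $r$:
\begin{equation}\label{eq:threshold}
\E_0\,\beta^{\tau}=\int_\TT\E_z\,\beta^{\tau}\,dz .
\end{equation}

\begin{thm}\label{thm:eq}\textbf{Equilibrium.}
For every $d$ and every $\Lambda>0$ there is $\sigma_0(d,\Lambda)>0$ such that the following holds. Assume that either
\begin{enumerate}
\item[(i)] $d\le2/15$ and $1-\beta\le2\sigma^2$, or
\item[(ii)] $\sigma\le\sigma_0(d,\Lambda)$ and $1-\beta\le\Lambda\sigma^2$.
\end{enumerate}
Then \eqref{eq:threshold} has exactly one solution $r\in(0,\frac12-d)$, and there is $q\in(0,1)$ for which the following rule is a stationary equilibrium.
\begin{enumerate}
\item[a)] Racing. If $|g|<r$, both drivers use $v_{max}$.
\item[b)] Chasing. If $r\le|g|\le r+d$, the leader uses $v_{max}-(|g|-r)/T$. The follower uses $v_{max}$ with probability $q$, and $v_{min}$ otherwise.
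\item[c)] Hanging back. If $|g|>r+d$, both drivers use $v_{min}$.
\end{enumerate}
Every Nash equilibrium almost surely follows this rule at all stages, except possibly at the first one when $|g_0|\in\{r,r+d\}$. Under (i), we also have $\frac15-d<r<\frac14$.
\end{thm}

\begin{proof}
See Appendix \ref{app}, where $q$ is given in Lemma \ref{lem:stage}.
\end{proof}

In words, the chasing zone sits where it is as hard to reach from contact as from a random gap. For small $d$, the drivers race until they are about a fifth of the circuit apart or more, although neither can gain more than $d$ on the other by her choice of speed in one stage. The follower races because she would rather close the gap, and wait for the noise to carry her past the leader, than enlarge it. The leader races to prevent this. By comparison, in \cite[Theorem 1]{HL} both drivers choose $v_{max}$ with certainty only when their positions coincide.

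\subsection{Long-run analysis}\label{sub:long}
If the drivers ignored each other and used the same speed, the stationary density of the gap would be identically one. Competition between patient drivers can change this density, but not its value at contact. The next result needs neither (i) nor (ii).

\begin{thm}\label{thm:contact}\textbf{Density at contact.}
For all $d$, $\beta$ and $\sigma>0$, the value $V$ is Lipschitz, and every stationary equilibrium satisfies
\begin{equation}\label{eq:contact}
\rho(0)=1-(1-\beta)\int_\TT V'(g)\rho(g)\,dg .
\end{equation}
Moreover, $|\rho(0)-1|\le C(1-\beta)$, where $C$ depends only on $\sigma$.
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

To see the reason, let a driver consider running a distance $\varepsilon$ further back at all times. She gains $\varepsilon$ of road in every stage. She also loses almost the whole circuit in a fraction $\varepsilon\rho(0)$ of the stages, those in which she would have been barely ahead. For a patient driver these two effects have to cancel.

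We now let the noise vanish. It takes about $\sigma^{-2}$ stages to reshuffle the buses, and the relevant parameter is the ratio $\kappa^2$ of this time to the horizon. Put $\ell(x):=\tanh(\kappa x)/\kappa$, with $\ell(x):=x$ if $\kappa=0$. Let $r_*,c_*>0$ be determined by $r_*+c_*=\frac12-d$ and
\begin{equation}\label{eq:rstar}
\begin{cases}
\big(d+\ell(r_*)+\ell(c_*)\big)\cosh(\kappa r_*)=\frac12&\text{if }\kappa>0,\\[3pt]
r_*^2=\frac43\,(r_*^3+c_*^3)&\text{if }\kappa=0.
\end{cases}
\end{equation}
Lemma \ref{lem:limit} shows that there is exactly one such pair.

\begin{thm}\label{thm:limit}\textbf{Vanishing noise.}
Fix $d\in(0,\frac12)$ and $\kappa\in[0,\infty)$. Let $\sigma\to0$ and $(1-\beta)/\sigma^2\to\kappa^2$.
\begin{enumerate}
\item[a)] The threshold $r$ tends to $r_*$, and $\rho$ converges in $L^1$ to the probability density proportional to
\[
\begin{cases}
\ell(c_*)&\text{if }|g|<r_*,\\
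0&\text{if }r_*\le|g|\le r_*+d,\\
d+\ell(c_*)&\text{if }|g|>r_*+d.
\end{cases}
\]
\item[b)] The long-run fraction of stages spent chasing tends to zero, and the fraction spent racing tends to
\[
R=\frac{r_*\,\ell(c_*)}{r_*\,\ell(c_*)+c_*\,(d+\ell(c_*))}>0 .
\]
\item[c)] If $\kappa=0$, the limiting density equals one on the racing zone, and $R=2r_*$ is given by \eqref{eq:R}.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Thus the outcome of Proposition \ref{prop:det} is not the limit of these noisy outcomes. The picture of \cite{HL} returns as $\kappa\to\infty$, because $d\cosh(\kappa r_*)\le\frac12$ forces $r_*$ and $R$ to zero.

The theorem also measures what passengers gain from competition. The mean distance from a uniformly placed passenger to the approaching bus is $\frac12\E[g^2+(1-g)^2]$. It is $\frac13$ for independent buses and $\frac14$ for evenly spaced ones. For $\kappa=0$, integration against the limiting density gives
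\[
\tfrac13-\tfrac23\,d\,(c_*+d)(2c_*+d).
\]
So competition improves the spacing, but the gain disappears as $d\to0$.

\subsection{Extensions}\label{sub:ext}
We now place $n$ buses at positions $z=(z_1,\dots,z_n)\in\TT^n$. Each has its own independent noise of variance $\sigma^2$, and earns the length of the road up to the next bus. We consider two forms of ownership.

\smallskip
\noindent$\bullet$ \textbf{Two companies.}
Companies $\xx$ and $\yy$ own the buses in two complementary nonempty sets $X$ and $Y$, and maximize their discounted total earnings. Each picks its vector of speeds from a fixed nonempty compact set. These two sets are arbitrary, so the buses need not be alike.

Let $\mathcal N\ge1$ be the number of buses of $\xx$ whose next bus ahead belongs to $\yy$. Given a stationary equilibrium, consider the stationary law of $z$. For $i\in X$ and $j\in Y$, let $\rho_{ij}$ be the density of $z_j-z_i$. Let $L_{ij}\le1$ be the conditional mean, given $z_i=z_j$, of the road from this common position to the next bus. If $n=2$, then $L_{ij}=1$.

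\begin{thm}\label{thm:fleet}\textbf{Duopoly.}
There is a constant $C$, depending only on $\sigma>0$ and $n$, such that every stationary equilibrium satisfies
\[
\Big|\sum_{i\in X,\,j\in Y}\rho_{ij}(0)L_{ij}-\E\,\mathcal N\Big|\le C(1-\beta).
\]
In particular, $\sum_{i\in X,\,j\in Y}\rho_{ij}(0)\ge1-C(1-\beta)$.
\end{thm}

\noindent$\bullet$ \textbf{Independent operators.}
Each bus has its own driver, who picks a speed in $[v_{min},v_{max}]$ and maximizes her own discounted earnings. Past positions and speeds are observed, as before.

\begin{thm}\label{thm:three}\textbf{Self-enforcing timetable.}
Let $n\ge3$ and $d<1/n$. There are $\beta_1<1$ and $\sigma_1>0$ such that, for all $\beta\in[\beta_1,1)$ and $\sigma\in(0,\sigma_1]$, the game has a subgame perfect equilibrium with the following property. From any initial positions, the joint law of the headways and speeds converges to a limit that does not depend on $\beta$. As $\sigma\to0$, this limit concentrates on headways $1/n$ and speeds $(v_{min}+v_{max})/2$.
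\end{thm}

Both theorems are proved in Appendix \ref{app}. Even spacing is obtained in \cite{HL} by adding an aversion to inequality to a joint utility. Theorem \ref{thm:three} obtains it from fares alone. A single rival cannot punish a driver who copies her speed. Two rivals can, since one may race while the other hangs back, and the offender cannot copy both.

\section{Concluding remarks}\label{sec:concl}

For two far-sighted drivers, under the assumptions of Theorem \ref{thm:eq}, the three practices of the Introduction are the three zones of one equilibrium. With small noise, chasing is rare, while racing and hanging back each take up a positive share of the time.

The function \eqref{eq:R} decreases with $d=T(v_{max}-v_{min})$. In this regime, giving the drivers more frequent information about each other therefore increases the share of time spent racing. In the limit of continuous information it also removes the passengers' gain in spacing. A lower speed limit makes the races slower, but it too increases their share of the time.

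Some questions remain. Theorem \ref{thm:eq} does not describe the equilibrium for short horizons, or for a wide speed range when the noise is not small. Theorem \ref{thm:three} constructs one equilibrium, and that equilibrium relies on memory. We do not know whether stationary equilibria with three or more operators can keep the buses apart as the noise vanishes.

\appendix
\section{Computations}\label{app}

For Theorem \ref{thm:eq}, we replace the operator $\val$ in \eqref{eq:shapley} by a truncation, solve the resulting equation, and then show that the two operators agree on the solution.

Let $k_t$ be the density of $S_t$ under $\PP_0$, so that $k_1=k$. Put $\lambda=2\pi^2s^2$ and $\omega=e^{-\lambda t}$. Poisson summation and Jacobi's triple product give
\begin{equation}\label{eq:theta}
k_t(z)=1+2\sum_{j\ge1}\omega^{j^2}\cos2\pi jz=\prod_{j\ge1}(1-\omega^{2j})\big(1+2\omega^{2j-1}\cos2\pi z+\omega^{4j-2}\big).
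\end{equation}
The product shows that $k_t$ is positive and even, that $k_t'<0$ on $(0,\frac12)$, and that $k_t(\frac14)<1$. It also gives $k(x-y)>k(x+y)$ for $x,y\in(0,\frac12)$, because $\cos2\pi(x-y)>\cos2\pi(x+y)$ there.

Let $\cS$ be the set of continuous odd functions on $\TT$ that are convex on $[0,\frac12]$. It is closed in the supremum norm, and its elements vanish at $0$ and $\frac12$. Suppose that $F\in\cS$ is strictly convex on $[0,\frac12]$. Then $F(z+d)-F(z)$ increases strictly on $[0,\frac12-d]$, from a negative to a positive value. Hence there are unique $r\in(0,\frac12-d)$ and $m>0$ such that
\begin{equation}\label{eq:rm}
F(r)=F(r+d)=-m .
\end{equation}
We define the truncation $\cC F:=\max\{-m,\min\{F,m\}\}$.

\begin{lem}\label{lem:shape}
If $\phi\in\cS$, then $K(u+\beta\phi)$ is a smooth element of $\cS$ that is strictly convex on $[0,\frac12]$. There is exactly one $f\in\cS$ such that $f=\cC K(u+\beta f)$.
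\end{lem}

\begin{proof}
If $\phi\in\cS$ is piecewise linear, then $\phi''=\sum_j w_j(\delta_{y_j}-\delta_{-y_j})$ with $w_j\ge0$ and $y_j\in(0,\frac12)$. There is no kink at $0$ or $\frac12$, since $\phi$ is odd. So $(K\phi)''(x)=\sum_jw_j\,(k(x-y_j)-k(x+y_j))\ge0$ on $(0,\frac12)$. By uniform approximation, $K\cS\subset\cS$. Since $u'=1-\delta_0$, we have $(Ku)''=-k'>0$ on $(0,\frac12)$. This proves the first claim.

On $[0,\frac12]$ we have $\cC F=\max\{F,-m\}$, so $\cC F\in\cS$. Also,
\[
-m=\min_{0\le z\le1/2-d}\max\{F(z),F(z+d)\}.
\]
Hence $\cC$ does not increase distances in the supremum norm, and $\phi\mapsto\cC K(u+\beta\phi)$ is a contraction of $\cS$.
\end{proof}

From now on $f$ is this fixed point, $F=K(u+\beta f)$, and $r,m$ are given by \eqref{eq:rm}. The set $J$ and the time $\tau$ correspond to this $r$. We put
\[
c=\tfrac12-d-r,\qquad A_1=-F'(r)>0,\qquad A_2=F'(r+d)>0 .
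\]

\begin{lem}\label{lem:stage}
Suppose that
\begin{equation}\label{eq:cond}
d\le2\min\{r,c\}\qquad\text{or}\qquad d\max\{A_1,A_2\}\le2m .
\end{equation}
Then $V=f$ and $W=F$. The actions in Theorem \ref{thm:eq}, with $q=A_2/(A_1+A_2)$, are optimal in the auxiliary game. They are the only optimal ones if $|g|\notin\{r,r+d\}$.
\end{lem}

\begin{proof}
We solve the game with payoff $F(g+b-a)$. Since $F$ is odd, we may exchange the players if needed and assume that $0\le g\le\frac12$. By convexity and oddness,
\begin{equation}\label{eq:profile}
\begin{aligned}
&F'\le-A_1\ \text{ on }[-r,r],&\qquad&F<-m\ \text{ on }(r,r+d),\\
&F'\ge A_2\ \text{ on }[r+d,1-r-d],&&F>m\ \text{ on }(1-r-d,1-r).
\end{aligned}
\end{equation}

\textit{Case a).} If $g<r$, then \eqref{eq:profile} gives $F(g+x)<F(g)<F(g-x)$ for $0<x\le d$. So $(a,b)=(d,d)$ is a strict saddle point. It is therefore the only optimal pair, and the value is $F(g)=f(g)$.

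\textit{Case c).} If $g>r+d$, then $F(g-x)<F(g)<F(g+x)$ for $0<x\le d$. The same conclusion holds with $(a,b)=(0,0)$.

\textit{Case b).} Let $r\le g\le r+d$ and $b^*=r+d-g$. Against $b^*$, action $a$ yields $F(r+d-a)\le-m$, with equality only for $a\in\{0,d\}$. For the opposite bound, we claim that
\begin{equation}\label{eq:tangent}
F(r+x)\ge-m-A_1x,\qquad F(r+d+x)\ge-m+A_2x\qquad\text{for }|x|\le d .
\end{equation}
For $x>0$ the first inequality holds strictly, by strict convexity. For $-2r\le x\le0$ it follows from $F'\le-A_1$. The range $-d\le x<-2r$ is empty unless the second alternative of \eqref{eq:cond} holds, and then $F(r+x)\ge m\ge-m+A_1d$ on that range. The second inequality is proved in the same way, with $2c$ in place of $2r$, and it is strict for $x<0$.

If $\xx$ plays $d$ with probability $q$ and $0$ otherwise, then $b=b^*+x$ yields
\[
qF(r+x)+(1-q)F(r+d+x)\ge-m+x\big((1-q)A_2-qA_1\big)=-m ,
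\]
with equality only at $x=0$. So the value is $-m=f(g)$, and $b^*$ is the only optimal action of $\yy$. An optimal mixed action of $\xx$ is supported on $\{0,d\}$. If $r<g<r+d$, then $b^*$ is interior, and the first order condition at $b^*$ determines the weight $q$.

We have shown that $f$ solves \eqref{eq:shapley}, so $f=V$.
\end{proof}

To locate $r$, we use the random walk stopped on $J$. Define $Q\phi=K(\one_{J^c}\phi)$, so that $Q^t\phi(z)=\E_z[\phi(S_t);\,\tau>t]$. Put
\[
H=\sum_{t\ge0}\beta^tQ^t1,\qquad G=\sum_{t\ge0}\beta^tQ^tk .
\]
Note that $H(z)=(1-\E_z\beta^\tau)/(1-\beta)$. The quantity
\begin{equation}\label{eq:reverse}
Q^t[k(\cdot-p)](z)=\int_{(J^c)^t}k(z-z_1)k(z_1-z_2)\cdots k(z_t-p)\,dz_1\cdots dz_t
\end{equation}
is symmetric in $z$ and $p$. In particular, $Q^tk$ is the density of $\PP_0(S_{t+1}\in\cdot\,,\ \tau>t)$, and so $\int G=H(0)$.

\begin{lem}\label{lem:threshold}
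We have $F'=H-G$, and $r$ is the only solution of \eqref{eq:threshold} in $(0,\frac12-d)$.
\end{lem}

\begin{proof}
Almost everywhere $f'=\one_{J^c}F'$, so $F'=1-k+\beta QF'$. Iteration gives $F'=H-G$. From $\int F'=0$ we obtain $\int H=H(0)$, which is \eqref{eq:threshold}.

Now let $\tilde r$ be any solution, with associated $\tilde J$, $\tilde H$ and $\tilde G$. The function $\psi=\tilde H-\tilde G$ is even, has integral zero, and satisfies $\psi=1-k+\beta K(\one_{\tilde J^c}\psi)$. Integrating this equation shows that $\psi$ has integral zero over $\tilde J^c$, and hence over each of the two intervals of $\tilde J$. Therefore
\[
\tilde F(z)=\int_0^z\psi,\qquad \tilde f(z)=\int_0^z\one_{\tilde J^c}\,\psi
\]
are odd functions on $\TT$ with $\tilde F=K(u+\beta\tilde f)$ and $\tilde F(\tilde r)=\tilde F(\tilde r+d)$. Moreover $\tilde f=\cL\tilde F$, where $\cL$ replaces a function by its chord on each interval of $\tilde J$.

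The map $\phi\mapsto\cL K(u+\beta\phi)$ is a contraction of the continuous odd functions, and it preserves $\cS$. So its fixed point $\tilde f$ lies in $\cS$. By Lemma \ref{lem:shape}, $\tilde F$ is strictly convex on $[0,\frac12]$, and thus $\cL\tilde F=\cC\tilde F$. The uniqueness in Lemma \ref{lem:shape} gives $\tilde f=f$ and $\tilde r=r$.
\end{proof}

\begin{lem}\label{lem:location}
If $1-\beta\le s^2$, then $\frac15-d<r<\frac14$.
\end{lem}

\begin{proof}
From $H=1+\beta KH-\beta K(\one_JH)$ we get $H=(1-\beta)^{-1}-\sum_{t\ge1}\beta^tK^t(\one_JH)$. So the equation $H(0)=\int H$ says that $\int_J\Gamma H=0$, where
\[
\Gamma(z):=\sum_{t\ge1}\beta^t(k_t(z)-1)=2\beta\sum_{j\ge1}\frac{\cos2\pi jz}{e^{\lambda j^2}-\beta}.
\]
The function $H$ is positive, and $\Gamma$ is even and strictly decreasing on $[0,\frac12]$. Hence $\Gamma(r)>0>\Gamma(r+d)$. Since $\Gamma(\frac14)<0$ by \eqref{eq:theta}, we have $r<\frac14$. It remains to prove that $\Gamma(\frac15)>0$.

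The partial sums of $\sum_jj^{-2}\cos(2\pi j/5)$ all exceed $1/60$. Indeed, the first five exceed $0.309$, $0.106$, $0.0168$, $0.036$ and $0.076$, respectively. The sums $\sum_{j=6}^N\cos(2\pi j/5)$ are at least $-1.31$, so by Abel summation the later partial sums exceed $0.076-1.31/36>0.039$.

Put $\alpha_j=1/(e^{\lambda j^2}-1)$. The sequence $j^2\alpha_j$ decreases to zero, so a second Abel summation gives $\sum_j\alpha_j\cos(2\pi j/5)\ge\alpha_1/60$. Also,
\[
0\le\alpha_j-\frac1{e^{\lambda j^2}-\beta}\le(1-\beta)\alpha_j^2\le\frac{s^2\alpha_1^2}{j^4}\le\frac{\alpha_1}{2\pi^2j^4},
\]
because $\alpha_1\le1/\lambda$. The cosine is below $0.31$ for $j=1$ and is negative for $j=2,3$, and $\sum_{j\ge4}j^{-4}<0.01$. Therefore
\[
\frac{\Gamma(1/5)}{2\beta}\ge\alpha_1\Big(\frac1{60}-\frac{0.32}{2\pi^2}\Big)>0 .\qedhere
\]
\end{proof}

The next two lemmas deal with small noise.

\begin{lem}\label{lem:green}
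Let $s\le d$, let $p$ be an endpoint of $J$, and let $1\le N\le\infty$. For all $z$,
\[
\sum_{t<N}Q^t[k(\cdot-p)](z)\le\frac6s\,\PP_z(\tau\le N+1).
\]
\end{lem}

\begin{proof}
For real $x$ and $|y|\le s$ we have $(x+y)^2\le2x^2+2s^2$. Comparing normal densities and summing over integer shifts, we get $k_2(x+y)\ge k(x)/\sqrt{2e}\ge k(x)/3$. The set $J$ contains an interval of length $s$ with endpoint $p$, so $k(x-p)\le\frac3s\PP_x(S_2\in J)$. By the Markov property,
\[
Q^t[k(\cdot-p)](z)\le\tfrac3s\,\PP_z(t<\tau\le t+2).
\]
Summing over $t<N$ gives the claim.
\end{proof}

\begin{lem}\label{lem:limit}
Equation \eqref{eq:rstar} has exactly one solution $r_*\in[0,\frac12-d]$, and it is interior. In the limit of Theorem \ref{thm:limit}, we have $r\to r_*$ and $(1-\beta)m\to c_*-\ell(c_*)$. Moreover, $(1-\beta)F'$ stays uniformly bounded, and \eqref{eq:cond} eventually holds.
\end{lem}

\begin{proof}
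Substitute $c_*=\frac12-d-r_*$ in \eqref{eq:rstar}. For $\kappa>0$, the left side is below $\frac12$ at $r_*=0$ and above $\frac12$ at $c_*=0$. Its derivative in $r_*$ is
\[
\tanh^2(\kappa c_*)\cosh(\kappa r_*)+\kappa\,(d+\ell(c_*))\sinh(\kappa r_*)>0 .
\]
For $\kappa=0$, the difference of the two sides also goes from negative to positive, with derivative $2r_*(1-2r_*)+4c_*^2>0$. This proves the first claim.

Let $N_0=\lceil s^{-2}\rceil$. By \eqref{eq:theta} we have $k_{N_0}\ge\frac12$, and so
\begin{equation}\label{eq:tail}
\PP_z(\tau>N_0)\le1-d\qquad\text{for all }z .
\end{equation}
Thus $s^2\tau$ has uniform exponential tails, and $H(z)\le\E_z\tau=O(s^{-2})$. Next, $Q^{t-1}k\le k_t\le1+1/(s\sqrt t)$, so the first $N_0$ terms of $G$ add up to $O(s^{-2})$. By \eqref{eq:tail}, $Q^{N_0}$ has norm at most $1-d$ on bounded functions, so $G=O(s^{-2})$ as well. Hence $(1-\beta)F'$ is bounded.

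Pass to a subsequence along which $r\to\bar r$. Let $\bar c$ and $\bar J$ be the corresponding limits of $c$ and $J$. Take starting points $z_s\to z$, and realize the walk as $S_t=z_s+B_{ts^2}$, where $B$ is a Brownian motion. Let $\bar\tau$ be the hitting time of $\bar J$ by $z+B$. This path is continuous, and almost surely it enters the interior of $\bar J$ immediately after $\bar\tau$. So $s^2\tau\to\bar\tau$ almost surely. By uniform integrability,
\[
s^2H(z_s)\to h(z):=\E\int_0^{\bar\tau}e^{-\kappa^2\theta/2}\,d\theta .
\]
The function $h$ vanishes on $\bar J$ and solves $h''=\kappa^2h-2$ elsewhere. For $|z|\le\bar r$ it equals
\[
\frac2{\kappa^2}\Big(1-\frac{\cosh\kappa|z|}{\cosh\kappa\bar r}\Big)\quad\text{if }\kappa>0,\qquad\qquad\bar r^2-|z|^2\quad\text{if }\kappa=0 .
\]
The same formulas hold around $\frac12$, with $\bar c$ in place of $\bar r$. The equation $H(0)=\int H$ passes to the limit, and $h(0)=\int h$ is exactly \eqref{eq:rstar}. Hence $\bar r=r_*$, and $r\to r_*$.

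We have $m=\int_{r+d}^{1/2}(H-G)$. The integral of $G$ here is at most the expected number of visits to $\{|g|>r+d\}$ before $\tau$, starting from $0$. Such a visit requires a step longer than $d$. The expected number is therefore at most
\[
\E_0\tau\cdot\PP(s|Z_1|>d)\cdot\sup_z\E_z\tau\longrightarrow0 .
\]
So $s^2m\to\int_{r_*+d}^{1/2}h>0$. Multiplying by $(1-\beta)/s^2\to\kappa^2/2$ gives $(1-\beta)m\to c_*-\ell(c_*)$.

Finally, $A_1\le G(r)\le6/s$, by the symmetry of \eqref{eq:reverse} and Lemma \ref{lem:green}. Also, $s^2A_2\le s^2H(r+d)\to h(r_*+d)=0$. Both slopes are thus $o(m)$, which gives the second alternative of \eqref{eq:cond}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:eq}}:

Under (i), Lemma \ref{lem:location} gives $r>\frac15-d\ge\frac d2$ and $c>\frac14-d\ge\frac d2$, so \eqref{eq:cond} holds. It also holds under (ii), if $\sigma_0$ is small enough. Otherwise it would fail along a sequence with $\sigma\to0$ and $(1-\beta)/\sigma^2\le\Lambda$. This ratio converges along a subsequence, which contradicts Lemma \ref{lem:limit}.

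The theorem now follows from Lemmas \ref{lem:stage} and \ref{lem:threshold} and the remarks around \eqref{eq:shapley}. For the uniqueness, note that $g_t$ has a density when $t\ge1$, so it almost surely avoids the endpoints of $J$. \qed

\medskip
\noindent\textbf{Proof of Theorems \ref{thm:contact} and \ref{thm:fleet}}:

In both games the state $z$ lies on a torus. It moves by a vector $w=w(a,b)$, linear in the actions, plus a noise with a smooth, positive and even density $k$. The payoff $u$ of $\xx$ has oscillation at most one. Shapley's equation reads $V(z)=\val W(z+w)$, with $W=K(u+\beta V)$. For Theorem \ref{thm:contact}, let $\ee=1$. For Theorem \ref{thm:fleet}, let $\ee$ be the indicator vector of $Y$. We write $\partial$ for the derivative in the direction $\ee$.

Put $\delta=\min k$. Then $\osc V\le\osc W\le(1-\delta)(1+\osc V)$, so $1+\osc V\le1/\delta$. The value of a game changes by no more than its payoffs do. Hence $V$ is Lipschitz, and
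\begin{equation}\label{eq:lip}
\|\partial V\|_\infty\le\|\partial W\|_\infty\le\|\partial k\|_1/\delta .
\end{equation}

Let $(\mu_z,\nu_z)$ be a stationary equilibrium, with stationary density $\rho$. Let $\hat\rho$ be the stationary law of $z+w$, so that $\rho=k*\hat\rho$. For real $\varepsilon$, the optimality of $\mu_{z+\varepsilon\ee}$ at $z+\varepsilon\ee$ and of $\nu_z$ at $z$ gives
\[
V(z+\varepsilon\ee)\le\iint W(z+\varepsilon\ee+w)\,d\mu_{z+\varepsilon\ee}\,d\nu_z,\qquad
V(z)\ge\iint W(z+w)\,d\mu_{z+\varepsilon\ee}\,d\nu_z .
\]
We subtract and integrate against $\rho$, and obtain
\begin{equation}\label{eq:env}
\varepsilon\int\partial V\,\rho\le\varepsilon\int\rho(z)\iint\partial W(z+w)\,d\mu_{z+\varepsilon\ee}\,d\nu_z\,dz+o(|\varepsilon|).
\end{equation}
By Lusin's theorem, $z\mapsto\mu_z$ is uniformly continuous, for the Wasserstein distance, on compact sets of measure arbitrarily close to one. So the distance between $\mu_{z+\varepsilon\ee}$ and $\mu_z$ tends to zero in measure. Since $\partial W$ is bounded and Lipschitz, the integral on the right of \eqref{eq:env} tends to $\int\partial W\,d\hat\rho$. Using both signs of $\varepsilon$, we conclude that
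\[
\int\partial V\,\rho=\int\partial W\,d\hat\rho=-\int(u+\beta V)\,\partial\rho .
\]
After an integration by parts, this becomes
\begin{equation}\label{eq:sum}
-\int u\,\partial\rho=(1-\beta)\int\partial V\,\rho .
\end{equation}

For two buses $u'=1-\delta_0$, so the left side is $1-\rho(0)$. For two fleets, we integrate by parts along the closed curves $x\mapsto z+x\ee$, $0\le x\le1$, and average over $z$. On almost every such curve, each $j\in Y$ passes each $i\in X$ exactly once, and these passes occur one at a time. Between passes, $u$ grows at rate $\mathcal N$. At a pass, it drops by the length of the road ahead of the pair. So the left side of \eqref{eq:sum} is $\E\,\mathcal N-\sum_{i,j}\rho_{ij}(0)L_{ij}$. In both cases \eqref{eq:lip} bounds the right side. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:limit}}:

By Lemma \ref{lem:limit}, $r\to r_*$, and for small $\sigma$ we have $V=f$ and the play follows Theorem \ref{thm:eq}. The chain is symmetric under $g\mapsto-g$, so $\rho$ is even. The actions leave a gap outside $J$ unchanged, and move a gap in $J$ to an endpoint of $J$. Thus $\hat\rho=\one_{J^c}\rho+\zeta$, where $\zeta$ is a measure on the four endpoints, with total mass $|\zeta|=\int_J\rho$. It follows that
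\begin{equation}\label{eq:stat}
\rho=Q\rho+k*\zeta .
\end{equation}

\noindent$\bullet$ \textbf{The chasing zone has mass $O(s)$.}
Let $\phi(g)$ be $r^2-|g|^2$ for $|g|<r$, zero on $J$, and $c^2-(\frac12-|g|)^2$ for $|g|>r+d$. On the real line, $\phi(x)+x^2$ is convex, and its slope jumps by $2r$ or $2c$ at each endpoint of $J$. Hence $K\phi-\phi\ge-s^2$ everywhere, and at the endpoints
\[
K\phi-\phi\ge-s^2+2\min\{r,c\}\,s/\sqrt{2\pi}.
\]
Since $\phi$ vanishes on $J$, we have $\int K\phi\,d\hat\rho=\int\phi\,\rho=\int\phi\,d\hat\rho$. Therefore $|\zeta|\le2s/\min\{r,c\}=O(s)$.

\smallskip
\noindent$\bullet$ \textbf{Bounds on the density.}
Iteration of \eqref{eq:stat} gives $\rho=Q^N\rho+\sum_{t<N}Q^t(k*\zeta)$. Letting $N\to\infty$ and using Lemma \ref{lem:green}, we get $\rho\le6|\zeta|/s\le C$, with $C$ independent of $s$. For finite $N$, both $K^N\rho-Q^N\rho$ and $\rho-Q^N\rho$ then lie between $0$ and $C\,\PP_z(\tau\le N+1)$ at the point $z$. By Kolmogorov's maximal inequality,
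\begin{equation}\label{eq:local}
|\rho(z)-K^N\rho(z)|\le\frac{C(N+1)s^2}{\dist(z,J)^2}\qquad\text{for }z\notin J.
\end{equation}

\noindent$\bullet$ \textbf{The limit is a step function.}
Pass to a subsequence along which $\rho$ converges weakly-$*$ in $L^\infty$ to an even density $\rho_*$. It vanishes on $J_*=\{r_*\le|g|\le r_*+d\}$. Let $\psi$ be smooth, with compact support in the complement of $J_*$. For small $s$ it vanishes on $J$, so $\int(K\psi-\psi)\,d\hat\rho=0$ as above. Now $(K\psi-\psi)/s^2\to\psi''/2$ uniformly, and $\hat\rho-\rho\to0$ in total variation. Hence $\int\psi''\rho_*=0$, and $\rho_*$ is affine on each of the two arcs outside $J_*$. Since it is even, it equals a constant $\rho_1$ on $\{|g|<r_*\}$ and a constant $\rho_2$ on $\{|g|>r_*+d\}$.

Fix $z\notin J_*$ and $\theta>0$, and take $N=\lfloor\theta/s^2\rfloor$. Then $K^N\rho(z)\to\E\,\rho_*(z+\sqrt\theta Z_1)$. Using \eqref{eq:local} and letting $\theta\to0$, we get $\rho(z)\to\rho_*(z)$. In particular $\rho(0)\to\rho_1$. Since $\rho\le C$ and $\int_J\rho\to0$, the convergence also holds in $L^1$.

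\smallskip
\noindent$\bullet$ \textbf{The two constants.}
The function $(1-\beta)V'$ is uniformly bounded, by Lemma \ref{lem:limit}. The integral of $V'$ is $-2m$ over $\{|g|<r\}$, and it is $2m$ over $\{|g|>r+d\}$. So \eqref{eq:contact} and the normalization of $\rho$ give, in the limit,
\[
\rho_1=1-2\big(c_*-\ell(c_*)\big)(\rho_2-\rho_1),\qquad 2r_*\rho_1+2c_*\rho_2=1 .
\]
We substitute the second equation for the $1$ in the first, and use $1-2r_*-2c_*=2d$. The result is
\[
\rho_1\,\big(d+\ell(c_*)\big)=\rho_2\,\ell(c_*).
\]
This determines $\rho_*$, which therefore does not depend on the subsequence. Parts a) and b) follow, with $R=2r_*\rho_1$.

If $\kappa=0$, then $\ell(c_*)=c_*$, so $\rho_1=1$ and $R=2r_*$. With $y=\frac12-d$, the cubic terms in \eqref{eq:rstar} cancel and leave
\[
(\tfrac34-3y)\,r_*^2+3y^2r_*-y^3=0 .
\]
The root in $(0,y)$ is $r_*=2y/\big(3+\sqrt{3(1-y)/y}\,\big)$, which gives \eqref{eq:R}. \qed

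\medskip
\noindent\textbf{Proof of Theorem \ref{thm:three}}:

We work in the frame that moves at speed $(v_{min}+v_{max})/2$, so that the actions are displacements in $[-\frac d2,\frac d2]$. Let $u_i(z)\in[0,1]$ be the road ahead of bus $i$. Fix $\eta>0$ with $d+6\eta<1/n$. Put $N=\lceil2/d\rceil+1$, choose an integer $M$ with $\eta M/2\ge5N+2$, and define $\beta_1$ by $\beta_1^M=1/(1+\eta)$. Choose $\varepsilon>0$ with $2N\varepsilon\le d$ and $(M+1)\varepsilon<\eta$. The conditions on $\sigma$ below depend only on these constants and on $n$.

\smallskip
\noindent$\bullet$ \textbf{Timetables.}
A timetable is a point $\xi\in\TT^n$ with distinct coordinates. Driver $i$ \textit{follows} it by choosing the action that brings her closest to $\xi_i$, with a fixed rule for ties.

Suppose that all drivers do so, and that all noise terms in $N$ consecutive stages are at most $d/4$ in size. Each error $|z_i-\xi_i|$ then falls by at least $d/4$ per stage until it is at most $d/4$, and it stays in that range. After the $N$th stage, $z_i-\xi_i$ equals the last noise term, whatever the initial positions were. The probability of this event tends to one as $\sigma\to0$, and we take it to be at least $\frac12$.

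By coupling, the positions have a unique stationary law, and their total variation distance from it after $t$ stages is at most $2^{-\lfloor t/N\rfloor}$. As $\sigma\to0$, this law concentrates at $\xi$, and the actions concentrate at zero. Let $\gamma_i(\xi)$ be the stationary mean of $u_i$, which tends to $u_i(\xi)$. From any positions, the discounted payoff of $i$ is within $2N$ of $\gamma_i(\xi)/(1-\beta)$.

Let $\xi^0$ have equal headways. For $1\le j\le n$, let $\xi^j$ give bus $j$ the headway $1/n-2\eta$, and divide the rest equally. Write $\gamma_j=\gamma_j(\xi^j)$. For small $\sigma$,
\begin{equation}\label{eq:gamma}
\gamma_j\ge d+3\eta,\qquad\gamma_j(\xi^i)\ge\gamma_j+\eta\quad\text{for all }i\in\{0,\dots,n\}\setminus\{j\}.
\end{equation}

\noindent$\bullet$ \textbf{Punishment.}
The punishment of $j$ lasts $M$ stages, and two other drivers are designated to carry it out. Let $I=[\eta,\eta+d]$. One of the two plays $-\frac d2$ and the other plays $\frac d2$, until the directed distance $g$ from $j$ to one of them is within $\varepsilon$ of $I$. That driver, or the first of them in case of a tie, becomes the \textit{guard}. From then on she plays the feasible action closest to $\frac d2+\eta-g$. Drivers other than $j$ who have no task play $0$.

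Suppose that during these $M$ stages all noise terms are at most $\varepsilon/2$ in size. For small $\sigma$, this fails with probability at most $1/M$. If $j$ plays $a$ before a guard is appointed, one distance falls by $\frac d2+a$ and the other rises by $\frac d2-a$, up to errors of at most $\varepsilon$. Neither can jump over the $\varepsilon$-neighborhood of $I$. In $N$ stages their net movements would add up to at least $N(d-2\varepsilon)\ge2$, so one of them would complete a turn. Hence a guard is appointed within $N$ stages.

The action $\frac d2+\eta-g$ leads, before noise, to the distance $\frac d2+\eta-a\in I$. The closest feasible action differs from it by $\dist(g,I)$. So $\dist(g,I)$ grows by at most $\varepsilon$ per stage, and $g$ stays in $(0,d+2\eta)$. Whatever $j$ does, her expected discounted payoff during the punishment is therefore at most
\begin{equation}\label{eq:punish}
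N+1+(d+2\eta)\sum_{t<M}\beta^t .
\end{equation}

\noindent$\bullet$ \textbf{The equilibrium.}
The drivers start by following $\xi^0$. If a single driver $j$ deviates outside her own punishment, then her punishment begins, and afterwards everyone follows $\xi^j$. Simultaneous deviations are ignored.

During her own punishment, the moves of $j$ never count as deviations. She plays optimally in the resulting $M$-stage decision problem, whose terminal reward is her payoff from following $\xi^j$. The others react to her only through the noisy positions, so at each stage her expected payoff is Borel in the state and continuous in her action. Backward induction therefore gives a Borel optimal strategy.

By the one-shot deviation principle, it remains to consider one deviation by $j$ outside her own punishment. We have $\sum_{t<M}\beta^t\ge M/2$. By \eqref{eq:gamma} and \eqref{eq:punish}, the deviation yields at most
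\[
1+(N+1)+2N+\frac{\gamma_j}{1-\beta}-\frac{\eta M}2\le\frac{\gamma_j}{1-\beta}-2N .
\]
If the current timetable is $\xi^j$, conforming yields at least this much. In every other phase, some $\xi^i$ with $i\ne j$ is followed after at most $M$ stages. Conforming then yields at least $\beta^M(\gamma_j+\eta)/(1-\beta)-2N$. This is again enough, because $\beta^M\ge1/(1+\eta)$ and $\gamma_j\le1$.

The strategies are thus subgame perfect. On the equilibrium path the drivers follow $\xi^0$ forever, which gives the stated limit. \qed

\end{document}
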